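# Tight Enclosures for Well-Conditioned Interval Generalized Sylvester Equations: An Almost Cubic Algorithm and a Conditional Quartic Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of tightly enclosing the united solution set of the real interval equation $\mathbf AX\mathbf B+\mathbf CX\mathbf D=\mathbf F$, where $X$ is $m$-by-$n$, $N=m+n$, and the entries have $O(\log N)$ bits. Suppose that the midpoint equation has bounded condition number and that the coefficient intervals are narrow. For every fixed $\varepsilon>0$, we compute deterministically, in $N^{3+o(1)}$ bit operations, an enclosure each of whose entries is at most $1+\varepsilon$ times as wide as that of the interval hull. This holds up to an additive term of second order in the radii and any prescribed inverse polynomial tolerance. No diagonalizability is assumed. For sectorial midpoints with polynomially bounded condition number, we obtain the factor $O(\log N)$ in $N^3(\log N)^{O(1)}$ operations. In the other direction, under the Strong Exponential Time Hypothesis, the hull cannot be computed to arbitrary inverse polynomial accuracy in time $O(N^{4-\delta})$ for any $\delta>0$, even for exact, well-conditioned, symmetric positive definite coefficients. The exponent four is attained.

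**Keywords:** Interval arithmetic; Generalized Sylvester matrix equation; Wrapping effect; Zonotope; Fine-grained complexity.

## 1 Introduction

Consider a separable elliptic boundary value problem on a rectangle. Discretization in a tensor product basis gives the generalized Sylvester matrix equation

$$AXB+CXD=F,$$

where $A,C$ are of order $m$, $B,D$ are of order $n$, and $F,X$ are $m$-by-$n$. If the load and the coefficients are known only within tolerances, we obtain the interval equation

$$\mathbf AX\mathbf B+\mathbf CX\mathbf D=\mathbf F. \tag{1}$$

The solutions of all its realizations form the united solution set $\Xi$. One wants the range of each entry of $X$, that is, the interval hull $\square\Xi$.

Computing the hull is NP-hard already for $n=1$ [24], so one looks for enclosures. Early methods are due to Seif et al. [27]. The standard approach passes to the Kronecker form of (1), an interval linear system of order $mn$. Krawczyk-type methods overestimate the hull of that system only by terms of second order in the radii, which is called the quadratic approximation property [23]. With classical matrix arithmetic they cost $O(m^3n^3)$ operations.

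Cubic methods based on eigenvectors or block diagonalization were developed by Frommer and Hashemi [10], Hashemi and Dehghan [13] and Miyajima [22] for related equations, and by Dehghani-Madiseh and Hladík [8] for (1). They suffer from the wrapping effect. In Table 3 of the preprint of [8], the cubic enclosures are about 7 times as wide as the Kronecker enclosures at order 10, and about 35 times as wide at order 100. The worst case is much larger.

**Example 1.1.** Consider $AX+XA=\mathbf F$ with all $\mathbf F_{ij}=[-1,1]$. Let $A=U\Lambda U^\top$, where $U$ is an orthogonal matrix with entries $\pm n^{-1/2}$ and $\Lambda$ is diagonal with distinct entries tending to 1. The radii of $\square\Xi$ tend to $1/2$. The hull of $U^\top\Xi U$ has radii tending to $n/2$, and transforming it back gives radii tending to $n^2/2$. Thus the change of basis loses a factor $n^2$ on a perfectly conditioned equation.

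In this work, we ask whether this loss is the necessary price of cubic time. Put $N=m+n$. For real data with $O(\log N)$ bits and narrow coefficient intervals, we compute enclosures $\mathbf X\supseteq\Xi$ satisfying, entrywise,

$$\operatorname{rad}\mathbf X\le\alpha\operatorname{rad}\square\Xi+(1+\alpha)(\gamma+N^{-c}). \tag{2}$$

Here $c$ is any prescribed constant. The term $\gamma$ is explicit, is of second order in the radii, and vanishes if only $\mathbf F$ is uncertain. The comparison is with the hull of (1) itself, not with that of its Kronecker relaxation. Our results are the following.

1. For every midpoint with bounded condition number, $\alpha=1+o(1)$ is attained deterministically in $N^{3+o(1)}$ bit operations (Theorem 2.3).
2. For sectorial midpoints, such as positive definite ones, with polynomially bounded condition number, $\alpha=O(\log N)$ is attained in $N^3(\log N)^{O(1)}$ bit operations (Theorem 2.3).
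3. For Sylvester equations with exact coefficients, a max-norm resolvent bound and comparable radii, any fixed factor $1+\varepsilon$ is attained in almost cubic time, even for polynomially large condition numbers (Theorem 2.4).
4. In the settings of 1 and 2, $\alpha=1$ costs $N^4(\log N)^{O(1)}$ bit operations. Under the Strong Exponential Time Hypothesis, the exponent four cannot be lowered (Theorem 3.1).

Thus, for well-conditioned equations, almost all of the wrapping effect can be removed in almost cubic time. Under that hypothesis, removing all of it takes essentially quartic time.

The main new tool is a deterministic method for approximating many sums $\sum_b|g_b^\top u|$ in $\mathbb R^k$, with an overhead subexponential in $k$. This rate is essential, because $k$ will be at least of order $\log N$. Such a sum is the support function of a zonotope. Random sampling approximates it efficiently [4, 6], and Cauchy deviates estimate linearized interval ranges [17], but these estimates can be wrong and so do not give enclosures. The partition methods of [21, 20] are designed for fixed dimension. Our method combines Lewis weights [19, 6], parallel ellipsoid cuts [12], volume arguments as in outlier removal [9], and polynomial approximation as in [1]. The linearization in Section 2.1 and the expansions in Section 2.2 follow standard ideas [26, 25, 28, 11].

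#### Notation.

Interval matrices are written in boldface, with midpoint $A^c$ and radius $A^\Delta=\operatorname{rad}\mathbf A$. Absolute values and $\le$ are entrywise, and $\preceq$ is the semidefinite order. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral, Frobenius and maximum row sum norms, and $\sigma(\cdot)$ for the smallest singular value. A linear operator on $m$-by-$n$ matrices is identified with its matrix of order $mn$.

Section 2 develops the enclosure method. Section 3 treats the cost of sharp enclosures, and Section 4 concludes the paper.

## 2 Tight enclosures for the united solution set

### 2.1 The united solution set and its hull

**Definition 2.1.** The united solution set $\Xi$ of (1) consists of all $X\in\mathbb R^{m\times n}$ such that $AXB+CXD=F$ for some $A\in\mathbf A$, $B\in\mathbf B$, $C\in\mathbf C$, $D\in\mathbf D$ and $F\in\mathbf F$. Its hull $\square\Xi$ is the smallest interval matrix containing it.

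#### Standing assumptions.

Let $\mathcal L(X)=A^cXB^c+C^cXD^c$. In Sections 2.1, 2.2 and 2.4, the equation is scaled so that

$$\|A^c\|,\|B^c\|,\|C^c\|,\|D^c\|\le1,\qquad\|F^c\|_F\le1,\qquad\|F^\Delta\|_F\le\varphi\le1,$$

and we assume that

$$\|\mathcal L^{-1}\|\le\kappa,\qquad\|A^\Delta\|,\|B^\Delta\|,\|C^\Delta\|,\|D^\Delta\|\le\rho,\qquad10\kappa\rho\le1. \tag{3}$$

The data and the bounds $\kappa,\rho,\varphi$ are given as fixed-point binary numbers with $O(\log N)$ bits, and $2\le\kappa\le N^{O(1)}$. We refer to $\kappa$ as the condition number. The second-order term in (2) is

$$\gamma=10\kappa^2\rho\,(\varphi+6\kappa\rho).$$

An *expansion of length $k$ and error $\eta$* is an operator

$$\mathcal R(F)=\sum_{p=1}^kU_pFV_p$$

with real factors and $\|\mathcal R-\mathcal L^{-1}\|\le\eta$. For families $U=(U_p)$, $V=(V_p)$ and a matrix $W\ge0$ of compatible sizes, define

$$\Phi(U,W,V)_{ij}=\sum_{a,b}W_{ab}\Bigl|\sum_{p=1}^k(U_p)_{ia}(V_p)_{bj}\Bigr|. \tag{4}$$

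This is the largest value of the $(i,j)$ entry of $\sum_pU_pEV_p$ over $|E|\le W$. Products of a family with a matrix are taken member by member.

**Lemma 2.1.** *Let $\mathcal R$ be an expansion with error $\eta\le1$. Put $\tilde X=\mathcal R(F^c)$ and*

$$\begin{aligned}H={}&\Phi(U,F^\Delta,V)+\Phi(U,A^\Delta,\tilde XB^cV)+\Phi(UA^c\tilde X,B^\Delta,V)\\&+\Phi(U,C^\Delta,\tilde XD^cV)+\Phi(UC^c\tilde X,D^\Delta,V).\end{aligned} \tag{5}$$

*Then every realization of (1) is uniquely solvable. The lower and upper endpoints of $\square\Xi$ differ entrywise from $\tilde X-H$ and $\tilde X+H$ by at most $\gamma+3\eta$.*

**Proof.** Write a realization as $A=A^c+\dot A,\dots,F=F^c+\dot F$. Its operator is $\mathcal L+\mathcal E$ with $\|\mathcal E\|\le4\rho+2\rho^2\le5\rho$. By (3), it has an inverse of norm at most $2\kappa$. Let $X$ be the solution and $X^c=\mathcal L^{-1}(F^c)$. Then

$$\|X^c\|_F\le\kappa,\qquad\|X-X^c\|_F\le2\kappa(\varphi+5\kappa\rho).$$

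Put $Z(Y)=\dot F-\dot AYB^c-A^cY\dot B-\dot CYD^c-C^cY\dot D$. We have

$$X-X^c-\mathcal L^{-1}Z(X^c)=-\mathcal L^{-1}\bigl(\dot AX^c\dot B+\dot CX^c\dot D+\mathcal E(X-X^c)\bigr).$$

The right-hand side has Frobenius norm at most $2\kappa^2\rho^2+10\kappa^2\rho(\varphi+5\kappa\rho)\le\gamma$. Moreover, $\|\tilde X-X^c\|_F\le\eta$ and

$$\|\mathcal RZ(\tilde X)-\mathcal L^{-1}Z(X^c)\|_F\le\eta\bigl(1+4\rho(\kappa+1)\bigr)+4\kappa\rho\eta\le2\eta.$$

Hence every entry of $X$ is within $\gamma+3\eta$ of the corresponding entry of $\tilde X+\mathcal RZ(\tilde X)$. The latter is affine in the five independent perturbations, and by (4) its range is exactly $[\tilde X_{ij}-H_{ij},\tilde X_{ij}+H_{ij}]$. ∎

It remains to find a short expansion, and to approximate (4) without visiting its $O(N^4)$ terms.

### 2.2 Preconditioning by a short expansion

Fix an angle $\vartheta<\pi/2$. We call the midpoint *sectorial* if $B^c$ and $C^c$ are symmetric with eigenvalues at least $1/\kappa$, and the numerical ranges of $A^c$ and $D^c$ lie in $\{z:|z|\ge1/\kappa,\ |\arg z|\le\vartheta\}$.

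**Lemma 2.2.** *Let $\eta=N^{-c}/3$ with $c>0$ fixed. An expansion with error $\eta$, entries of $O(\log N)$ bits and length at most $k$ can be computed deterministically in $N^3(k\log N)^{O(1)}$ bit operations, where*

*(i) $k=O(\kappa^4\log N)$ for every midpoint,*

*(ii) $k=O(\log\kappa\log N)$ for a sectorial midpoint.*

**Proof.** We omit the superscript $c$. We use two standard consequences of the backward stability of the QR and Cholesky factorizations [14]. A matrix $M$ with $\|M\|,\|M^{-1}\|\le N^{O(1)}$ can be inverted to $b$ bits in $N^3(b\log N)^{O(1)}$ bit operations. Also, given $\|M\|,1/t\le N^{O(1)}$, a test costing $N^3(\log N)^{O(1)}$ bit operations returns a true statement among $\sigma(M)\ge t$ and $\sigma(M)\le2t$.

(i) We use a form of Rosenblum's integral [25]. Put $P(z)=A-zC$ and $Q(z)=D+zB$, so that

$$\mathcal L(X)=P(z)XB+CXQ(z). \tag{6}$$

Applying $\mathcal L$ to rank-one matrices formed from singular vectors gives

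$$\sigma(P(z))+\sigma(Q(z))\ge1/\kappa,\qquad\sigma(B)+\sigma(C)\ge1/\kappa.$$

Transposing the equation replaces $(A,B,C,D)$ by $(D^\top,C^\top,B^\top,A^\top)$. After one test, we may therefore assume that $\sigma(C)\ge1/(4\kappa)$. Then $\sigma(P(z))\ge1$ for $|z|\ge8\kappa$.

Tile the plane by closed squares of side $\delta$, a power of two with $1/(64\kappa)<\delta\le1/(32\kappa)$. At each centre $z$ with $|z|\le8\kappa$, test $P(z)$ with $t=1/(8\kappa)$. Mark the square if the answer is $\sigma(P(z))\le2t$. Then $\sigma(P)\ge4\delta$ at all unmarked centres, and $\sigma(Q)\ge4\delta$ at all marked centres.

Both functions are 1-Lipschitz in $z$. So the union $\Omega$ of the marked squares contains the spectrum of $C^{-1}A$ in its interior, and $Q$ is nonsingular on $\Omega$. For $F=\mathcal L(X)$, identity (6) gives

$$P(z)^{-1}FQ(z)^{-1}=XBQ(z)^{-1}+(C^{-1}A-zI)^{-1}X,$$

and therefore

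$$\mathcal L^{-1}(F)=-\frac1{2\pi i}\oint_{\partial\Omega}P(z)^{-1}FQ(z)^{-1}\,dz.$$

The boundary has $O(\kappa^4)$ edges. On the disc of radius $\delta$ about the midpoint of an edge, both inverses are analytic and have norm at most $1/\delta$. Thus the $q$-point Gauss rule has error $O(\delta^{-1}4^{-q})$ on each edge. Take $q=O(\log N)$, pass to real parts, which doubles the number of terms, and round the factors.

(ii) We use the ADI identity [28]. Put $A_1=C^{-1}A$, $D_1=DB^{-1}$ and $r_s(z)=(z-s)/(z+s)$. For $s>0$, the solution of $\mathcal L(X)=F$ satisfies

$$X=2s(A_1+sI)^{-1}C^{-1}FB^{-1}(D_1+sI)^{-1}+r_s(A_1)Xr_s(D_1).$$

Iterate this identity, making $j$ sweeps through the powers of two $s\in[1/(2\kappa),\kappa]$. This gives $O(j\log\kappa)$ terms and a remainder $r(A_1)Xr(D_1)$, where $r$ is the product of all the $r_s$ used.

The matrices $A_1$ and $D_1$ are similar to $C^{-1/2}AC^{-1/2}$ and $B^{-1/2}DB^{-1/2}$, by similarities of condition number at most $\sqrt\kappa$. The numerical ranges of the latter matrices lie in $\{1/\kappa\le|z|\le\kappa,\ |\arg z|\le\vartheta\}$. On this set all $|r_s|\le1$, and $|r_s(z)|^2\le1-\frac49\cos\vartheta$ when $s\le|z|<2s$.

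By [7], $\|r(M)\|$ is at most $1+\sqrt2$ times the maximum of $|r|$ on the numerical range of $M$. So the error of the expansion is at most $6\kappa^2(1-\frac49\cos\vartheta)^j$, and $j=O(\log N)$ suffices. Each factor is a product of $O(k)$ matrices of norm $N^{O(1)}$, so $O(k\log N)$ working bits suffice before the final rounding. ∎

**Remark 2.1.** The enclosure need not rest on an unverified value of $\kappa$. The operator $I-\mathcal R\mathcal L$ is a sum of $2k+1$ Kronecker products. Its Frobenius norm $\omega$ is therefore obtained from inner products of the factors. If $\omega<1$, then $\|\mathcal L^{-1}\|\le\sum_p\|U_p\|\|V_p\|/(1-\omega)$ and $\|\mathcal R-\mathcal L^{-1}\|\le\omega\|\mathcal L^{-1}\|$. This certifies valid, possibly pessimistic, values of $\kappa$ and $\eta$.

### 2.3 Verified approximation of sums of absolute values

Let $g_1,\dots,g_N\in\mathbb R^k$, and put

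$$\nu(u)=\sum_{b=1}^N|g_b^\top u|.$$

We want to bound $\nu$ at $N$ query vectors in time almost linear in $N$. All vectors have fixed-point entries with $\beta$ bits.

Zero generators can be dropped. By passing to coordinates in a basis of the span of the $g_b$ and clearing denominators, we may assume that they span $\mathbb R^k$. This increases the bit lengths only polynomially. The cases $k\le1$ and $u=0$ are trivial, so we exclude them.

The first step is a rounded version of the iteration of Cohen and Peng [6] for Lewis weights.

**Lemma 2.3.** *In $N(k\beta\log N)^{O(1)}$ bit operations one can compute powers of two $w_b$ and a positive definite matrix $M_0$ with the following properties. With $\theta_b=g_b/w_b$ and $\|u\|_0=(u^\top M_0^{-1}u)^{1/2}$,*

$$\sum_bw_b\le16k,\qquad\theta_b^\top M_0\theta_b\le1,\qquad\tfrac14\|u\|_0\le\nu(u)\le2\sqrt k\,\|u\|_0. \tag{7}$$

**Proof.** For positive weights put $G=\sum_bg_bg_b^\top/w_b$ and $\tau_b=(g_b^\top G^{-1}g_b)^{1/2}$. Start from $w_b=1$, and repeatedly replace all $w_b$ by $2^{\lceil\log_2\tau_b\rceil}$.

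If two weight vectors agree within a factor $2^d$, then so do their matrices $G$ in the semidefinite order. Their values $\tau_b$ then agree within $2^{d/2}$, and the updated weights agree within $2^{\lceil d/2\rceil}$. For the first two iterates, $d$ is polynomial in $k\beta\log N$, because initially $\|g_b\|^2/\|G\|\le\tau_b^2\le1$. After $O(\log d)$ steps, two consecutive iterates therefore agree within a factor 2. The earlier one satisfies $\tau_b/2\le w_b\le4\tau_b$.

For these weights, put $M_0=G^{-1}/4$. Then $\theta_b^\top M_0\theta_b\le1$ and $\sum_bw_b\le16\sum_b\tau_b^2/w_b=16k$. Since $|\theta_b^\top u|\le\|u\|_0$, we have

$$\|u\|_0^2=4\sum_bw_b(\theta_b^\top u)^2\le4\|u\|_0\,\nu(u).$$

Finally, the Cauchy–Schwarz inequality gives $\nu(u)^2\le16k\,u^\top Gu=4k\|u\|_0^2$. ∎

Lemma 2.3 already determines $\nu$ within a factor $8\sqrt k$. To reach $1+\varepsilon$, we replace the absolute value by a polynomial, whose sum over $b$ can be read off from stored moments. Done directly, this needs degree of order $k/\varepsilon$, and hence exponentially many moments.

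We use a polynomial of lower degree, and split the set of generators whenever that degree is insufficient. Each split produces one part of small weight and one part lying in an ellipsoid of smaller volume. This keeps the number of parts subexponential.

#### Parameters.

For $0<\varepsilon\le1$, put

$$\xi=\frac\varepsilon{1024k},\quad\lambda=\Bigl\lceil\log_2\frac{16k}{\xi^2}\Bigr\rceil,\quad T=2k\lambda,\quad h=\lceil k^{3/4}\rceil\lambda,\quad\zeta=\frac\varepsilon{1000\lceil k^{3/4}\rceil}.$$

Note that $h\le T$ and $2^{-h}\le\xi$. The Chebyshev coefficients of $|t|$ decay quadratically. Truncating and rounding that series gives a polynomial $q$ of degree $d=O(1/\zeta)$, with coefficients of $O(d)$ bits, such that

$$\bigl|q(t)-|t|\bigr|\le\zeta\qquad(-1\le t\le1). \tag{8}$$

#### The tree of cells.

A *cell* is a set $S$ of indices together with a positive definite matrix $M$ such that $\theta_b^\top M\theta_b\le1$ for all $b\in S$. With each cell we store the moments $\sum_{b\in S}w_b\pi(\theta_b)$ for all monomials $\pi$ of degree at most $d$. We write $w(S)=\sum_{b\in S}w_b$ and $\nu_S(u)=\sum_{b\in S}|g_b^\top u|$.

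We maintain a binary tree of cells whose leaves partition the indices. Initially it has only the root, with matrix $M_0$. The two children of a cell are called *inner* and *outer*. The *level* of a cell is the number of outer steps on the path from the root to it. The tree is kept from one query to the next.

For a query $u$, each leaf $(S,M)$ is processed as follows.

1. Let $s$ be the least integer power of two with $s^2\ge u^\top M^{-1}u$. Thus $|\theta_b^\top u|\le s$ on $S$.
2. If the level is $h$, or if $s\le\xi\|u\|_0$, *skip* the leaf.
3. Otherwise compute $E_S=s\sum_{b\in S}w_b\,q(\theta_b^\top u/s)$ from the moments. If $8\zeta s\,w(S)\le\varepsilon E_S$, *accept* the leaf.
4. Otherwise *split* it, and process both children. The inner child is
$$S_{\rm in}=\{b\in S:16k(\theta_b^\top u)^2\le s^2\},\qquad M_{\rm in}=\Bigl(1-\frac1k\Bigr)M+\frac{16}{s^2}uu^\top.$$
The outer child is $S_{\rm out}=S\setminus S_{\rm in}$ with the matrix $M$.

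The inner child is a cell, since $\theta_b^\top M_{\rm in}\theta_b\le(1-1/k)+1/k$ on $S_{\rm in}$. By (8), whenever step 3 is reached,

$$|E_S-\nu_S(u)|\le\zeta s\,w(S). \tag{9}$$

**Lemma 2.4.** *For every sequence of queries:*

*(i) each path from the root has at most $T$ inner steps;*

*(ii) the tree has at most $2(T+1)^{h+1}$ cells;*

*(iii) the cells of level $h$ have total weight at most $16k\xi$.*

**Proof.** (i) Since $s^2\le4u^\top M^{-1}u$, we have

$$\frac{\det M_{\rm in}}{\det M}=\Bigl(1-\frac1k\Bigr)^{k-1}\Bigl(1-\frac1k+\frac{16u^\top M^{-1}u}{s^2}\Bigr)\ge\frac4e>\sqrt2.$$

At a split, $s>\xi\|u\|_0$. Together with $uu^\top\preceq\|u\|_0^2M_0$, this gives

$$M_{\rm in}\preceq(1-1/k)M+16\xi^{-2}M_0.$$

By induction, every cell satisfies $M\preceq16k\xi^{-2}M_0$, and so $\det M\le2^{k\lambda}\det M_0$. Outer steps leave $M$ unchanged. Hence a path has at most $2k\lambda=T$ inner steps.

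(ii) Levels do not exceed $h$. A cell of level $j$ is determined by the lengths of its $j+1$ runs of inner steps. So there are at most $(T+1)^{j+1}$ such cells, and we sum over $j\le h$.

(iii) At a split, the test in step 3 has failed, so (9) gives $\nu_S(u)\le9\zeta s\,w(S)/\varepsilon$. On $S_{\rm out}$ we have $|\theta_b^\top u|>s/(4\sqrt k)$. Therefore

$$\frac{w(S_{\rm out})}{w(S)}\le\frac{36\sqrt k\,\zeta}\varepsilon\le\frac{k^{-1/4}}{24}\le\frac h{12T}.$$

A cell of level $h$ thus has weight at most $16k\,(h/(12T))^h$. Its path ends with the $h$-th outer step and has at most $T$ inner steps. There are at most $\binom{T+h}h\le(2eT/h)^h$ such paths. The total weight is at most $16k(e/6)^h\le16k\,2^{-h}\le16k\xi$. ∎

**Theorem 2.1.** *Given at most $N$ generators and $N$ queries $u_i$ in $\mathbb R^k$, with $\beta$-bit entries, one can deterministically compute dyadic numbers $\hat\nu_i$ such that $\nu(u_i)\le\hat\nu_i\le\alpha\,\nu(u_i)$,*

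*(a) with $\alpha=9\sqrt k$, in $N(k\beta\log N)^{O(1)}$ bit operations;*

*(b) with $\alpha=1+\varepsilon$, where $0<\varepsilon\le1$, in*

$$N(\beta\log N)^{O(1)}\exp\bigl(O(\varepsilon^{-1}k^{3/4}\log^2(2k))\bigr)$$

*bit operations.*

**Proof.** For (a), round $2\sqrt k\,\|u_i\|_0$ upwards and use (7).

For (b), Lemma 2.4(ii) shows that the processing of a query $u$ terminates. At that point every leaf has been skipped or accepted.

By Lemma 2.4(iii), the leaves of level $h$ contribute at most $16k\xi\|u\|_0$ to $\nu(u)$. The other skipped leaves have $s\le\xi\|u\|_0$ and total weight at most $16k$, so they contribute at most the same amount. By (7), all skipped leaves together contribute at most $128k\xi\,\nu(u)=\varepsilon\nu(u)/8$.

An accepted leaf satisfies $|E_S-\nu_S(u)|\le\varepsilon E_S/8$ by (9). If $E$ is the sum of $E_S$ over the accepted leaves, it follows that

$$(1-\varepsilon/8)E\le\nu(u)\le\frac{1+\varepsilon/8}{1-\varepsilon/8}\,E.$$

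The ratio of these bounds is at most $1+\varepsilon/2$. We return the upper bound, rounded upwards with relative error at most $\varepsilon/4$.

A cell has at most $(k+1)^d$ moments. They are computed once, by one pass over its generators, and each query visits each cell at most once. All computations are exact and use rational numbers of length polynomial in $k$, $\beta$, $\log N$ and $1/\varepsilon$. Up to such polynomial factors, the cost is $N(T+1)^{h+1}(k+1)^d$. Finally,

$$(h+1)\log(T+1)+d\log(k+1)=O\bigl(k^{3/4}\lambda^2+\varepsilon^{-1}k^{3/4}\log(2k)\bigr),$$

and $\lambda^2=O(\varepsilon^{-1}\log^2(2k))$. ∎

### 2.4 The enclosure method

Put $u_{ia}=((U_p)_{ia})_p\in\mathbb R^k$ and $v_{bj}=((V_p)_{bj})_p\in\mathbb R^k$. Then (4) reads

$$\Phi(U,W,V)_{ij}=\sum_a\nu_{aj}(u_{ia}),\qquad\nu_{aj}(u)=\sum_b\bigl|(W_{ab}v_{bj})^\top u\bigr|. \tag{10}$$

For fixed $(a,j)$, the generators $W_{ab}v_{bj}$ do not depend on $i$. So (4) splits into at most $N^2$ instances of Theorem 2.1, whatever the pattern of the radii $W$. All summands are nonnegative, so relative error bounds carry over to each entry.

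> **Algorithm 1.** Enclosing the united solution set of (1).
>
> *Input:* the data of Section 2.1, a constant $c>0$ and a factor $\alpha$.
>
> 1. Compute an expansion $\mathcal R$ with error $N^{-c}/3$ by Lemma 2.2.
> 2. Compute $\tilde X=\mathcal R(F^c)$ and the families occurring in (5).
> 3. For each of the five terms of (5) and each pair $(a,j)$, bound the numbers $\nu_{aj}(u_{ia})$ from above within the factor $\alpha$. Use Theorem 2.1, or direct summation if $\alpha=1$.
> 4. Add these bounds according to (10) and (5), and call the result $\hat H$.
> 5. Return $\mathbf X$ with midpoint $\tilde X$ and radii $\hat H_{ij}+\gamma+N^{-c}$.

**Theorem 2.2.** *Under the standing assumptions, the output of Algorithm 1 contains $\Xi$ and satisfies (2).*

**Proof.** We have $H\le\hat H\le\alpha H$. Lemma 2.1 gives both $\Xi\subseteq\mathbf X$ and $H\le\operatorname{rad}\square\Xi+\gamma+N^{-c}$. Inequality (2) follows. ∎

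**Theorem 2.3.** *Under the standing assumptions, Algorithm 1 has the following costs in bit operations.*

*(a) Suppose that $\kappa=O((\log N)^{1/16})$, or that the midpoint is sectorial and $\log\kappa=O((\log N)^{1/4})$. Then $\alpha=1+(\log N)^{-1/20}$ is attained at cost $N^{3+o(1)}$.*

*(b) If the midpoint is sectorial, then $\alpha=O(\sqrt{\log\kappa\log N})=O(\log N)$ is attained at cost $N^3(\log N)^{O(1)}$.*

*(c) Under the hypotheses of (a) or (b), $\alpha=1$ is attained at cost $N^4(\log N)^{O(1)}$.*

**Proof.** In all cases $k=(\log N)^{O(1)}$ by Lemma 2.2. So all steps other than step 3 cost $N^3(\log N)^{O(1)}$. Step 3 consists of $O(N^2)$ instances with $\beta=O(\log N)$.

In case (a), $k=O((\log N)^{5/4})$. The exponential factor in Theorem 2.1(b) is then

$$\exp\bigl(O((\log N)^{1/20+15/16}(\log\log N)^2)\bigr)=N^{o(1)}.$$

Case (b) follows from Lemma 2.2(ii) and Theorem 2.1(a). In case (c), direct summation takes $O(kN^4)$ arithmetic operations. ∎

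**Remark 2.2.** Since $\|\mathcal L\|\le2$, every row of $\mathcal L^{-1}$ has 1-norm at least $1/2$. Hence $\operatorname{rad}\square\Xi\ge\frac12\min_{a,b}F^\Delta_{ab}$. If all radii in (1) equal $t$, we can take $\rho=\varphi=Nt$, and then $\gamma\le70\kappa^3N^2t^2$. For $N^{-c}\ll t\ll\kappa^{-3}N^{-2}$ the additive term in (2) is negligible. Under the hypotheses of (a), every entry of $\mathbf X$ is then within a factor $1+o(1)$ of optimal.

### 2.5 A class of ill-conditioned equations

The factor $\log N$ in Lemma 2.2 comes from asking for a small absolute error. It can be avoided if the resolvents are controlled in the maximum norm. Estimates of this type are known for discretized elliptic operators [3].

**Theorem 2.4.** *Fix $K\ge1$ and $\varepsilon>0$. Consider $AX+XD=\mathbf F$ with real point matrices $A,D$ and data of $O(\log N)$ bits. Suppose that all entries of $F^\Delta$ lie in $[t,Kt]$ for some $t>0$. Suppose also that, for a given $\kappa$ with $2\le\kappa\le N^{O(1)}$, both $M=A$ and $M=D^\top$ satisfy*

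$$\|M\|_\infty\le1,\qquad\|(zI+M)^{-1}\|_\infty\le\frac K{|z|+1/\kappa}\quad(\operatorname{Re}z\ge0).$$

*Then an enclosure $\mathbf X\supseteq\Xi$ with $\operatorname{rad}\mathbf X\le(1+\varepsilon)\operatorname{rad}\square\Xi$ can be computed deterministically in $N^{3+o(1)}$ bit operations.*

**Proof.** Put $\mathcal S_z(F)=(zI-A)^{-1}F(zI+D)^{-1}$. Then

$$\mathcal L\mathcal S_z(F)=(zI-A)^{-1}F-F(zI+D)^{-1}.$$

The rectangle with vertices $\pm2i$ and $2\pm2i$ encloses the spectrum of $A$ and excludes that of $-D$. So $\frac1{2\pi i}\oint\mathcal L\mathcal S_z\,dz=I$ along its boundary.

Put $\delta_z=|z|+1/\kappa$. At a boundary point $z$, a Neumann series shows that the integrand is analytic, with $\infty$-norm $O(1/\delta_z)$, on a disc of radius proportional to $\delta_z$. Divide the boundary into $O(\log\kappa)$ segments, each no longer than the radius of the disc about its midpoint. Apply the $q$-point Gauss rule on each segment to $\frac1{2\pi i}\oint\mathcal S_z\,dz$, and take real parts. This gives an operator $\mathcal R$ with $O(q\log\kappa)$ terms and

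$$\omega:=\|\mathcal L\mathcal R-I\|_\infty=O(4^{-q}\log\kappa).$$

With $q=O(\log\log N)$, we make $K\omega$ smaller than any prescribed constant, also after rounding the factors. The length is then $k=O(\log N\log\log N)$.

If $y$ is a row of $\mathcal L^{-1}$, the corresponding row of $\mathcal R$ is $y'=y\mathcal L\mathcal R$, and $\|y'-y\|_1\le\omega\|y\|_1$. The corresponding hull radius is $\sum_{a,b}|y_{ab}|F^\Delta_{ab}$. So $\Phi(U,F^\Delta,V)$ has entrywise relative error at most $K\omega$. By (10) and Theorem 2.1(b), it can be approximated within any fixed factor greater than one at cost $N^{3+o(1)}$.

Finally, every hull radius is at least $t/2\ge N^{-O(1)}$, because $\|\mathcal L\|_\infty\le2$. A second quadrature with $q=O(\log N)$ gives the centre $\mathcal L^{-1}(F^c)$ with error at most an arbitrarily small fixed multiple of $t$. Enlarging the radii by these known error bounds gives $\mathbf X$. ∎

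## 3 The cost of sharp enclosures

We now show that the exponent in Theorem 2.3(c) is optimal under a standard hypothesis. The Strong Exponential Time Hypothesis (SETH) states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $v$ variables cannot be decided in time $O(2^{(1-\delta)v})$.

We use the following consequence of it [29, 15]. For every $\delta'>0$ there is a $c'$ such that no $O(L^{2-\delta'})$ algorithm decides whether two lists of $L$ vectors in $\{0,1\}^{\lceil c'\log L\rceil}$ contain an orthogonal pair, one from each list. Reductions from this problem to sums of kernel values appear in [2]. Our task is to realize such a sum inside a well-conditioned symmetric Sylvester equation.

**Theorem 3.1.** *Assume SETH. For every $\delta>0$ there is a $c$ such that no algorithm running in time $O(n^{4-\delta})$ computes all entries of $\operatorname{rad}\square\Xi$ with absolute error at most $n^{-c}$ for every equation*

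$$AX+XD=\mathbf F$$

*of the following kind. The point matrices $A,D$ are symmetric of order $n$, with spectra in $[1/6,1]$ and entries of at most $c\log n$ bits, and each entry of $\mathbf F$ is $0$ or $[-1,1]$. If SETH holds for randomized algorithms, then so does the conclusion.*

**Proof.** We may assume that $\delta<1$. Take an instance of the orthogonal vectors problem for $\delta'=\delta/3$, and denote its dimension by $d-1$. Put $\ell=\lceil\sqrt L\rceil$, so that $d=O(\log\ell)$. Repeating vectors if necessary, arrange the lists as $\ell$-by-$\ell$ arrays $(x_{ia})$ and $(y_{jb})$.

Put $u_{ia}=(x_{ia},1)$ and $v_{jb}=(2y_{jb},-1)$. The product $u_{ia}^\top v_{jb}$ equals $-1$ for an orthogonal pair and is positive otherwise. So, if $J$ is the number of orthogonal pairs,

$$\sum_{i,a,j,b}|u_{ia}^\top v_{jb}|=\Bigl(\sum_{i,a}u_{ia}\Bigr)^{\!\top}\Bigl(\sum_{j,b}v_{jb}\Bigr)+2J. \tag{11}$$

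The first term on the right is computed in almost linear time. It suffices to find the left-hand side with error at most $1/2$.

*The matrices.* We use blocks of order $\ell$, indexed by $r=-1,0,1,\dots,d$. Let $\Lambda$ be block diagonal with blocks $\lambda_rI$, where $\lambda_r=d+2+r$. For an array $z=(z_{ia})$ of vectors in $\mathbb R^d$, let $Z_p$ be the matrix of their $p$-th coordinates. Let $E(z)$ be the symmetric matrix with blocks

$$E_{0,p}=Z_p,\qquad E_{p,0}=Z_p^\top,\qquad E_{p,-1}=E_{-1,p}=I\qquad(1\le p\le d),$$

and all other blocks zero. By the Dyson series, the $(0,-1)$ block of $e^{-t(\Lambda+\tau E(z))}$ is

$$\tau^2\sum_{p=1}^df_p(t)Z_p+O(\tau^3), \tag{12}$$

where $f_p(t)$ is the second divided difference of $x\mapsto e^{-tx}$ at $\lambda_0,\lambda_p,\lambda_{-1}$.

*A Gram matrix.* Put $\Gamma_{pq}=\int_0^\infty f_pf_q\,dt$. We claim that $\|\Gamma^{-1}\|\le2^{O(d)}$. Write $f_p(t)=\sum_rS_{rp}e^{-\lambda_rt}$. The rows of $S$ with $r\ge1$ form a diagonal matrix with entries $1/(p(p+1))$. Also $\Gamma=S^\top KS$, where $K_{rs}=1/(\lambda_r+\lambda_s)$ is a positive definite Cauchy matrix. Cauchy's formula gives

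$$(K^{-1})_{rr}=2\lambda_r\prod_{s\ne r}\Bigl(\frac{\lambda_r+\lambda_s}{\lambda_r-\lambda_s}\Bigr)^2.$$

Here $\lambda_r+\lambda_s\le4(d+1)$ and

$$\prod_{s\ne r}|\lambda_r-\lambda_s|=(r+1)!\,(d-r)!\ge(d+1)!\,2^{-d-1}.$$

Hence $\|K^{-1}\|\le\operatorname{tr}K^{-1}\le2^{O(d)}$, and the claim follows.

The matrix $\Gamma$ is rational and can be inverted exactly in time polynomial in $d$. Let $w_{jb}$ be $\Gamma^{-1}v_{jb}$, rounded to $O(\log\ell)$ bits so that

$$|u_{ia}^\top\Gamma w_{jb}-u_{ia}^\top v_{jb}|\le1/(8\ell^4)\qquad\text{for all }i,a,j,b.$$

Choose $\mu=\ell^{O(1)}$ with $\mu\ge\|E(u)\|+\|E(w)\|$. Let $\tau$ be the largest power of two with $2\tau\mu^5\le1/(8\ell^4)$. Put

$$A=\Lambda+\tau E(u),\qquad D=\Lambda+\tau E(w).$$

Let $\mathbf F$ have entries $[-1,1]$ in its $(-1,-1)$ block, and zero elsewhere.

*The hull.* The solution for $F\in\mathbf F$ is $X=\int_0^\infty e^{-tA}Fe^{-tD}\,dt$. Let $T_{iajb}$ be the coefficient of the $(a,b)$ entry of the uncertain block of $F$ in the $(i,j)$ entry of the $(0,0)$ block of $X$. By (12), its power series in $\tau$ starts with $\tau^4u_{ia}^\top\Gamma w_{jb}$.

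The operator $X\mapsto\Lambda X+X\Lambda$ has an inverse of norm at most 1, and it is perturbed by an operator of norm at most $\tau\mu\le1/2$. The Neumann series therefore bounds the terms of order five and higher by $2(\tau\mu)^5$. Thus

$$|\tau^{-4}T_{iajb}-u_{ia}^\top v_{jb}|\le1/(4\ell^4).$$

The hull radius of this entry of $X$ is $\sum_{a,b}|T_{iajb}|$. So the sum of the radii in the $(0,0)$ block, multiplied by $\tau^{-4}$, is within $1/4$ of the left-hand side of (11). Knowing each radius within $\tau^4/(4\ell^2)=\ell^{-O(1)}$ therefore determines $J$.

The spectra of $A$ and $D$ lie in $[d+\frac12,2d+\frac52]$, an interval whose endpoints have ratio at most 3. Dividing both matrices by a power of two moves the spectra into $[1/6,1]$ and only rescales the hull.

The order is $n=(d+2)\ell=O(\sqrt L\log L)$, and the instance is built in time $L(\log L)^{O(1)}$. For sufficiently large $c$, an algorithm as in the statement would thus decide the orthogonal vectors problem in time $L^{2-\delta/2}(\log L)^{O(1)}=O(L^{2-\delta'})$. This contradicts SETH. ∎

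**Remark 3.1.** These equations satisfy the diagonalizability assumption of [8], with orthogonal eigenvector matrices. After scaling $\mathbf F$, they also satisfy the hypotheses of Theorem 2.3 with $\kappa=6$ and $\gamma=0$.

Their hull is linear in $F^\Delta$. A method with overestimation at most $N^{O(1)}\|F^\Delta\|_F^2$, applied to $N^{-c''}\mathbf F$ for a large constant $c''$, would reach the accuracy in Theorem 3.1. So, under SETH, no method running in time $O(N^{4-\delta})$ has the quadratic approximation property with a polynomially bounded constant.

In the arithmetic model, a nearly quartic upper bound needs no assumption on the condition number.

**Proposition 3.1.** *If $\mathcal L$ is nonsingular, the matrix $H$ of (5) for $\mathcal R=\mathcal L^{-1}$ can be computed exactly with $O(N^{4.09})$ arithmetic operations and comparisons. If only $\mathbf F$ is uncertain, this matrix is $\operatorname{rad}\square\Xi$.*

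**Proof.** We omit the superscript $c$. For every $t$ we have $\mathcal L(X)=AX(B+tD)+(C-tA)XD$. The pencils $B+tD$ and $C-tA$ are regular [5], so both are nonsingular for some $t\in\{0,\dots,N\}$. In $O(N^4)$ operations we thus reduce to an equation $A_1X+XD_1=F_1$.

Let $\chi$ be the characteristic polynomial of $A_1$, and write $\chi(x)-\chi(y)=(x-y)\sum_{p<m}x^pq_p(y)$. As in [16], the Cayley–Hamilton theorem gives

$$X=-\sum_{p<m}A_1^pF_1\,q_p(-D_1)\,\chi(-D_1)^{-1}.$$

This is an exact expansion of length $m$, and its factors cost $O(N^4)$ operations. All inner products in (4) are entries of one product of an $N^2$-by-$N$ and an $N$-by-$N^2$ matrix. By [18], an $r$-by-$\sqrt r$ and a $\sqrt r$-by-$r$ matrix can be multiplied in $O(r^{2.045})$ operations. Take $r=N^2$. ∎

## 4 Conclusion

We studied the trade-off between speed and tightness for the interval generalized Sylvester equation. For a well-conditioned midpoint and narrow coefficient intervals, a verified enclosure within a factor $1+o(1)$ of the hull can be computed in almost cubic time, up to second-order terms and an inverse polynomial tolerance. The factor 1 can be reached in almost quartic time, and under SETH that exponent is optimal.

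The results are complexity bounds, and we report no numerical experiments. The constants in Theorem 2.1(b) are too large for practical use as it stands. The variant with the logarithmic factor needs only the expansion and small Gram matrices, and is the natural one to implement. It remains open whether a constant factor can be verified in almost cubic time for every midpoint with polynomially bounded condition number.
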